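\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Study of Asymptotically Optimal Sparse Arrays Composed of a Bounded Number of Uniform Linear Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best known sparse arrays (SAs) made of a bounded number of uniform linear arrays (ULAs) have about $2Q^2/3$ uniform degrees of freedom (uDOF) with $Q$ sensors. This leading term has not changed since 1963. We prove that the closed form imposes no asymptotic loss. For every $\varepsilon>0$, a fixed number of concatenated ULAs, whose spacings and sizes are affine functions of $Q$ and of the maximum inter-element spacing (IES), attains a fraction $1-\varepsilon$ of the largest uDOF of any $Q$-sensor array for all large $Q$. In particular, such arrays exceed $0.757Q^2$ uDOF. For any fixed coupling band, they also have the least possible coupling leakage. Hole-free arrays of the same form approach the hole-free optimum. Finally, for every coupling band and every leakage budget above a small threshold, we determine up to an additive constant how many runs of equal spacings a near-optimal array needs. For an unlimited band and leakage of optimal order, the answer is $\log_2\log Q+O(1)$.
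\end{abstract}
\begin{IEEEkeywords}
Uniform degrees of freedom, sparse array, mutual coupling, maximum inter-element spacing constraint, ULA fitting, difference basis.
\end{IEEEkeywords}

\section{Introduction}
A linear array of $Q$ sensors can locate far more than $Q$ uncorrelated sources, because its covariance matrix samples the difference coarray (DCA). A sparse array (SA) for this purpose should have many uniform degrees of freedom (uDOF), little mutual coupling (MC), and a closed form. Nested arrays~\cite{NESTED} and coprime arrays~\cite{COPRIME} obtain a closed form by combining two uniform linear arrays (ULAs). The ULA fitting scheme~\cite{UF} turns the concatenation of ULAs into a design principle. The maximum inter-element spacing (IES) constraint (MISC) criterion~\cite{MISC} describes an array by a short list of repeated spacings, which depends on $Q$ and on the maximum IES.

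The original MISC array has about $Q^2/2$ uDOF. The improved MISC (IMISC) array of Shi, Li and de Lamare~\cite{IMISC} reaches $2Q^2/3+O(Q)$ with six ULAs. The same leading term is shared by Wichmann's array of 1963~\cite{Wichmann}, by the enhanced MISC array~\cite{EMISC}, and by the best families in~\cite{Linebarger,Zhang}. To our knowledge, no family with a bounded number of ULAs has exceeded it. These arrays also contain a number of closely spaced pairs proportional to $Q$, and~\cite{IMISC} leaves the further reduction of MC as a problem. Arrays without such a description can do better. Following R\'edei and R\'enyi~\cite{RR}, the constructions in~\cite{Leech,Golay,AE} use Singer difference sets~\cite{Singer} whose size grows with $Q$, and give more than $0.757Q^2$ uDOF. It is therefore natural to ask how much uDOF must be given up for a closed form, and how much more for low MC.

In this work, we show that both losses can be made arbitrarily small with a number of ULAs that does not depend on $Q$. We call the resulting arrays asymptotically optimal MISC (AO-MISC) arrays. The optimal constant itself is not needed: the construction converts any large array into a closed-form family of nearly the same efficiency. We also find the trade-off between MC and the length of the closed form, with a matching lower bound. The results are asymptotic, and the constants are large.

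Several ingredients come from earlier work. Multiplication by a Singer set is due to~\cite{RR}. Building a basis from translates of three elementary progressions goes back to Mrose~\cite{Mrose} and Kohonen~\cite{Kohonen}, who treat sums; the latter suggests using more than three. In their work on finite abelian groups, Li, Li and Luo~\cite{LLL} place pairwise complementary sets in different cosets and cover exceptional blocks with a common set of subtrahends. We use both devices. The additional difficulty here is that all pieces must be ULAs, bounded in number, widely spaced, and never interleaved.

\section{Coarray Concept and Mutual Coupling}
\subsection{Difference Coarray Model}
An array is a finite set $\mathbb L=\{p_0<\dots<p_{Q-1}\}$ of integers, measured in half wavelengths. All intervals below are sets of integers. The DCA is $\mathbb L-\mathbb L$, its elements are called lags, and the weight $w(d)$ counts the sensor pairs at distance $d$. If $J(\mathbb L)$ is the largest $J$ with $[0,J]\subset\mathbb L-\mathbb L$, then
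\begin{equation}
\mathrm{uDOF}=2J(\mathbb L)+1 .
\end{equation}
The array is \emph{hole-free} if $J(\mathbb L)$ equals the aperture $p_{Q-1}-p_0$.

Let $U(Q)$ be the largest uDOF of any $Q$-sensor array, and let $U_{\rm hf}(Q)$ be the largest uDOF of a hole-free one. The ratio $U(Q)/Q^2$ converges~\cite{RR}, and
\begin{equation}\label{known}
0.7578<\lim_{Q\to\infty}U(Q)/Q^2<0.822 .
\end{equation}
These are the bounds $2.6390$ of~\cite{AE} and $2.434$ of~\cite{Leech} for the difference basis constant, restated for uDOF; see also~\cite{BT}. We use~\eqref{known} only to attach numbers to our results.

\subsection{Coupling Leakage}
We adopt the MC model of~\cite{MISC,IMISC}. The coupling matrix $\mathbf A$ has unit diagonal. Its entry for two sensors at distance $d$ has modulus $|a_1|/d$ if $1\le d\le D$, and vanishes if $d>D$. The band $D=\infty$ is allowed. The leakage $E=\|\mathbf A-{\rm diag}(\mathbf A)\|_F/\|\mathbf A\|_F$ then satisfies
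\begin{equation}\label{leak}
E^2=\frac{2|a_1|^2\Gamma}{Q+2|a_1|^2\Gamma},\qquad \Gamma=\sum_{d=1}^{D}\frac{w(d)}{d^2}.
\end{equation}
Thus a leakage budget is a bound $\Gamma\le H$. Among arrays with $J(\mathbb L)\ge D$, none can have smaller leakage than one with $w(1)=\dots=w(D)=1$. Write $\zeta=\pi^2/6$ and $\delta_i=p_i-p_{i-1}$.

\begin{lemma}\label{gaps}
Every array satisfies $\Gamma\le\zeta\sum_{i:\,\delta_i\le D}\delta_i^{-2}$.
\end{lemma}
\begin{IEEEproof}
A pair at distance at most $D$ corresponds to a block of $j$ consecutive spacings, each at most $D$. By convexity, $(\sum\delta_i)^{-2}\le j^{-3}\sum\delta_i^{-2}$ over that block. Each spacing lies in at most $j$ blocks of length $j$. Summing over $j$ gives the claim.
\end{IEEEproof}

\subsection{Closed-Form IES Sets}
The IES set is the ordered list $\mathbb S=\{\delta_1,\dots,\delta_{Q-1}\}$. It has at most $k$ \emph{runs} if it can be written as
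\begin{equation}\label{form}
\mathbb S=\{\underbrace{v_1,\dots,v_1}_{n_1},\ \underbrace{v_2,\dots,v_2}_{n_2},\ \dots,\ \underbrace{v_k,\dots,v_k}_{n_k}\}.
\end{equation}
The array is then a concatenation of at most $k$ ULAs. Conversely, $k$ ULAs with disjoint spans give at most $2k-1$ runs.

A \emph{MISC family} assigns to every large $Q$ an array of the form~\eqref{form}, subject to three conditions:
\begin{itemize}
\item $k$ is fixed;
\item every $v_i$ and $n_i$ is a fixed affine function of $Q$ and of the maximum IES $M$;
\item $M$ is a fixed affine function of $\lfloor (Q+b)/c\rfloor$, for fixed integers $b$ and $c$.
\end{itemize}
The value $M$ may occur in several runs. For example, IMISC is a MISC family with $k=7$ and $M=4\lfloor (Q+2)/6\rfloor$.

\section{Proposed AO-MISC Array}\label{construction}
The proposed arrays establish the following two theorems.

\begin{theorem}\label{main}
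Let $0<\varepsilon<1$ and let $D$ be finite. There is a MISC family such that, for all large $Q$,
\begin{equation}
\mathrm{uDOF}\ge(1-\varepsilon)U(Q),\qquad w(1)=w(2)=\dots=w(D)=1 .
\end{equation}
There is also a hole-free MISC family with $\mathrm{uDOF}\ge(1-\varepsilon)U_{\rm hf}(Q)$ and $\Gamma\le5000$ for all large $Q$.
\end{theorem}

\begin{theorem}\label{trade}
For $1\le D\le\infty$ and $H\ge2$, put
\begin{equation}
\kappa=\log_2\Big(1+\frac{\log\min(D,Q)}{\log H}\Big).
\end{equation}
\begin{itemize}
\item[(a)] Every $Q$-sensor array with $\mathrm{uDOF}>2Q$ and $\Gamma\le H$ has more than $\kappa-8$ runs.
\item[(b)] For every $0<\varepsilon<1$ there is a constant $C$, depending only on $\varepsilon$, such that for all $Q\ge C$ some $Q$-sensor array has $\mathrm{uDOF}\ge(1-\varepsilon)U(Q)$, $\Gamma\le H$, and at most $\kappa+C$ runs. If $H\ge5000$, some hole-free $Q$-sensor array has $\mathrm{uDOF}\ge(1-\varepsilon)U_{\rm hf}(Q)$, $\Gamma\le H$, and at most $2\kappa+C$ runs.
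\end{itemize}
\end{theorem}

The construction has a general version and a hole-free version. In both, a \emph{main layer} replaces each sensor of a fixed array by $r$ ULAs with slightly different spacings, and produces almost all the required lags. A \emph{repair layer} supplies the lags that are lost by keeping these ULAs apart. \emph{Ladders} of rapidly growing spacings supply the shortest lags and, in the hole-free version, the longest ones.

\subsection{Parameters}
We use Singer's theorem~\cite{Singer}: if $q$ is a prime power, there are $q+1$ residues modulo $q^2+q+1$ whose differences represent every nonzero residue exactly once. The following data are fixed independently of $Q$.
\begin{itemize}
\item A \emph{seed} array $\mathbb A$ with $\min\mathbb A=0$, $Q_0$ sensors, and $\ell=J(\mathbb A)\ge1$. In the hole-free version, $\mathbb A$ is hole-free.
\item An integer $r\ge4$ such that $r-2$ is a prime power. Put $g=r^2-3r+3$ and $K=r!$. Let $c_1,\dots,c_{r-1}\in[0,g)$ be a Singer set modulo $g$, and put $c_r=c_1$. Every residue modulo $g$, including zero, equals $c_i-c_j$ for some $i\ne j$.
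\item A prime $q>r$, so large that $m=q^2+q+1$ satisfies
\begin{equation}\label{qlarge}
4r(4r+1)\ell(q+1)+2r\le m,\qquad (2r+2)^3(q+1)^3<m^2 ,
\end{equation}
and a Singer set $\mathbb T\subset[0,m)$ modulo $m$.
\item An integer $D_0\ge1$, the number of weights to be made equal to one. In the hole-free version, $D_0=1$.
\end{itemize}
The scale of the array is a large integer $t\equiv1\pmod{qK}$. Define
\begin{equation}
p=qt,\qquad W=gp^2,\qquad h=q^2t .
\end{equation}
Then $W/h=gt$ and $\gcd(p,K)=\gcd(h,6)=\gcd(h,t+1)=1$. The interval $[xW,(x+1)W)$ is called \emph{cell} $x$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$. They may depend on the fixed data, but all estimates are uniform in $D$ and $H\ge2$.

\subsection{Main Layer}
The $r$ prototype ULAs are
\begin{equation}\label{proto}
\mathbb P_i=\{c_i+g(p+iK)x:\ 0\le x\le p+2Kr^2\},\qquad i=1,\dots,r .
\end{equation}
They lie in $[0,W+O(p)]$, and hence in $[0,3W/2]$ for large $t$.

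Delete from $\mathbb T$ every $\tau$ for which some $\tau'\in\mathbb T$ has $\tau-\tau'\in[1,2r]$ modulo $m$. At most $2r$ elements are deleted. Call the remaining set $\mathbb T'$, and put
\begin{equation}
\mathbb B=\{ma+\tau:\ a\in\mathbb A,\ \tau\in\mathbb T'\}.
\end{equation}
Distinct elements of $\mathbb B$ differ by more than $2r$. The main layer consists of the ULAs
\begin{equation}\label{mainlayer}
(b+2i)W+\mathbb P_i,\qquad b\in\mathbb B,\quad 1\le i\le r .
\end{equation}

\subsection{Repair Layer}
The set of \emph{exceptional} cells of lags is
\begin{equation}
\mathbb X=\big\{d\in[2m,(\ell+7)m):\ [d-2r,d+2r]\not\subset\mathbb B-\mathbb B\big\}.
\end{equation}
Let $\mathbb F$ be the set of residues $\mathbb T+[0,2r+1]$ modulo $m$. At most $m|\mathbb F|^3$ triples of residues can be moved into $\mathbb F^3$ by a common translation, and $m|\mathbb F|^3<m^3$ by~\eqref{qlarge}. We can therefore fix $y_1,y_2,y_3\in[-m,-1]$ such that, for every integer $d$, at least one of the numbers $y_j+d$ lies outside $\mathbb F$ modulo $m$. Denote one such number by $x_d$.

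The repair layer consists of the \emph{fine} ULAs
\begin{equation}\label{fine}
y_jW+\{(t+1)x:\ 0\le x<h\},\qquad j=1,2,3,
\end{equation}
and of the \emph{coarse} ULAs formed by all multiples of $h$ in the cells $x_d$ and $x_d+1$, for $d\in\mathbb X$. A repeated ULA is taken once.

\subsection{Ladders}
Put $\Lambda=\min(D,h^{2/3})$. Let $s_0=1$, let $s_1$ be the least power of $2$ exceeding $\max(D_0,1000)$, and let $s_2$ be the power of $3$ in $(2s_1,6s_1]$. For $i\ge2$, continue as follows. If $s_i>\Lambda$, set $\nu=i+1$ and $s_\nu=h$, and stop. Otherwise, let $s_{i+1}$ be the largest power of $2$ (for even $i$) or of $3$ (for odd $i$) not exceeding
\begin{equation}\label{recursion}
\min\big(2^{-i-5}Hs_i^2,\ 6\Lambda\big).
\end{equation}
Let $R_i$ be the run with value $s_i$ and length $n_i$, where $n_i=2s_{i+1}$ for $i<\nu$. The length $n_\nu$ is specified at each use.

Both versions contain the \emph{near-end block}. Its first sensor is at $-4mW$, and its IES set is
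\begin{equation}\label{near}
\{1,h,\ 2,h,\ \dots,\ L,h,\ R_1,R_2,\dots,R_\nu\},\qquad L=s_1s_2,\quad n_\nu=2mgt .
\end{equation}
We call the entries $1,2,\dots,L$ in~\eqref{near} the \emph{isolated} spacings.

The hole-free version also contains two \emph{end blocks}. Let $\mathbb V$ be the array that starts at $0$ and whose IES set lists, in increasing order, the runs $R_i$ with $0\le i\le\nu$ and $i\equiv\nu\pmod 2$. Here we take $n_\nu=5mgt$. Form $\mathbb U$ in the same way from the remaining indices. The end blocks are
\begin{equation}\label{ends}
-5mW+\mathbb U\quad\text{and}\quad \omega-\mathbb V,\qquad\text{where }\ \omega=(\ell+2)mW+\max\mathbb V .
\end{equation}

\subsection{Maximum IES and Number of Sensors}\label{finish}
Section~\ref{structure} shows that the array built so far has aperture $O(t^2)$ and that each of its ULAs has spacing $O(t)$. Fix a multiple $N$ of $qK$ such that, for large $t$, these quantities are at most $Nt^2$ and $Nt$, respectively. Given a large $Q$, take
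\begin{equation}\label{choice}
\alpha=(Q_0r+35g)m,\qquad t=N\Big\lfloor\frac{Q-\alpha}{\alpha N}\Big\rfloor+1,\qquad M=Nt .
\end{equation}
Then $\alpha t\le Q=\alpha t+O(1)$. Two steps complete the array.

\emph{Filling.} Write each spacing $G>M$ as $aM+\rho$ with $0<\rho\le M$. Insert $a$ sensors so that $G$ is replaced by
\begin{equation}\label{fill}
\underbrace{M,\dots,M}_{a-1},\ \Big\lfloor\frac{M+\rho}2\Big\rfloor,\ \Big\lceil\frac{M+\rho}2\Big\rceil .
\end{equation}

\emph{Padding.} Raise the number of sensors to exactly $Q$. In the general version, append a run of value $h$ at the right end. In the hole-free version, increase the length $n_\nu$ in $\mathbb V$, and update $\omega$ by~\eqref{ends}.

\section{Analysis of AO-MISC}
We first check that the array is well defined and has few runs. We then obtain its uDOF and weight function. Throughout, $t$ is large.

\subsection{Structure of the IES Set}\label{structure}
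\begin{lemma}\label{few}
$|\mathbb X|\le8m$.
\end{lemma}
\begin{IEEEproof}
Suppose that $|e|\le\ell m$ and $e\equiv\tau-\tau'\pmod m$ with $\tau,\tau'\in\mathbb T'$. Then $e=jm+\tau-\tau'$ with $|j|\le\ell$. Hence $j\in\mathbb A-\mathbb A$ and $e\in\mathbb B-\mathbb B$.

The set $\mathbb T'-\mathbb T'$ misses at most $4r(q+1)$ residues. An exceptional $d\le\ell m-2r$ is therefore confined to at most $4r(4r+1)(q+1)$ residue classes, each with $\ell$ members in $[0,\ell m)$. There are at most $7m+2r$ other values of $d$. Now apply~\eqref{qlarge}.
\end{IEEEproof}

\begin{lemma}\label{ladder}
The ladder recursion stops. Consecutive terms are coprime, $s_{i+1}\ge2s_i$ for $0\le i<\nu$, and $s_{\nu-1}=O(t^{2/3})$. Moreover,
\begin{equation}\label{ladderbounds}
\nu\le\kappa+5,\qquad \sum_{1\le i<\nu,\ s_i\le D}\frac{n_i}{s_i^2}\le\frac H{20}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\theta_i=2^{-i-8}Hs_i$, so that $\theta_2\ge H$. If the minimum in~\eqref{recursion} is its first entry, then
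\begin{equation*}
s_{i+1}>2^{-i-7}Hs_i^2=2\theta_is_i,\qquad \theta_{i+1}\ge\theta_i^2 .
\end{equation*}
Otherwise $s_{i+1}>2\Lambda\ge2s_i$, and the recursion stops at the next step. By induction, $\theta_i\ge H^{2^{i-2}}$ and $s_{i+1}\ge2s_i$ whenever~\eqref{recursion} is applied. So the recursion stops, and $s_{\nu-1}\le\max(s_2,6h^{2/3})\le h/2$. Coprimality holds because powers of $2$ and $3$ alternate and $\gcd(h,6)=1$.

If $\nu\ge5$, then $\Lambda\ge s_{\nu-2}\ge\theta_{\nu-3}\ge H^{2^{\nu-5}}$. Since $h\le\alpha t\le Q$, we have $\Lambda\le\min(D,Q)$. This proves the first bound in~\eqref{ladderbounds}, which is trivial for $\nu<5$.

In the second bound, the term $i=1$ is at most $12/1024$. The terms $2\le i\le\nu-2$ add up to at most $\sum_{i\ge2}2^{-i-4}H=H/32$. The term $i=\nu-1$ occurs only if $\Lambda<s_{\nu-1}\le D$. In that case $\Lambda=h^{2/3}$, and the term is at most $2h^{-1/3}$. The total is below $H/20$.
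\end{IEEEproof}

It follows that
\begin{equation}\label{short}
\sum_{i<\nu}n_i\le4h,\qquad \sum_{i<\nu}n_is_i\le4hs_{\nu-1}=o(W).
\end{equation}

\begin{proposition}\label{runs}
The array has at most $Q$ sensors before padding. The final array has maximum IES $M$. It has at most $\kappa+O(1)$ runs in the general version and at most $2\kappa+O(1)$ runs in the hole-free version. Apart from the isolated spacings and the runs $R_0,\dots,R_{\nu-1}$, every spacing is at least $t$. If $H$ and a finite $D$ are fixed, the arrays form a MISC family.
\end{proposition}
\begin{IEEEproof}
\emph{Separation.} A main ULA with index $\beta=b+2i$ lies in $[\beta W,(\beta+3/2)W]$. Different pairs $(b,i)$ give indices at least $2$ apart, so main ULAs are at least $W/2$ apart. Modulo $m$ we have $[\beta-2,\beta+1]\subset\mathbb F$. Hence $x_d+1\le\beta-2$ or $x_d\ge\beta+2$, and every coarse ULA is at least $W/2$ away from the span of every main ULA. Distinct coarse ULAs occupy distinct cells and consist of multiples of $h$. They lie in $[mW,(\ell+7)mW)$.

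Each fine ULA lies in the first half of a cell in $[-m,-1]$, because $(t+1)h\le2W/g<W/2$. By~\eqref{short}, the near-end block lies in $[-4mW,-2mW+o(W)]$, and the left end block lies in $[-5mW,-5mW+o(W)]$.

In the hole-free version $\max\mathbb A=\ell$, so the main layer ends before $((\ell+2)m-1)W$. The right end block starts at $(\ell+2)mW$ with a run of multiples of $h$ that extends at least to $(\ell+7)mW$. This run contains all coarse sensors in its span.

Consequently, before filling and padding, the IES set consists of $O(1)$ runs together with the ladder runs $R_i$, $i<\nu$. Each of these occurs at most once in the general version and at most twice in the hole-free version. All other spacings, except the isolated ones, are at least $t$. The aperture is $O(t^2)$ and the spacings inside ULAs are $O(t)$, as was required in Section~\ref{finish}.

Filling affects only the $O(1)$ spacings between different ULAs or blocks, and creates spacings in $[M/2,M]$. The value $M$ does occur, since the spacing after the near-end block has order $t^2$. Padding adds at most one run. The run counts now follow from~\eqref{ladderbounds}.

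\emph{Number of sensors.} Note that $h\le mgt$. The main layer has at most $Q_0r(q+1)(qt+O(1))\le Q_0rmt+O(1)$ sensors. By Lemma~\ref{few}, the repair layer has at most $3h+16mgt\le19mgt$. By~\eqref{short}, the near-end block has at most $6mgt+O(1)$, and the end blocks have at most $9mgt+O(1)$. Filling adds at most $Nt^2/M=t$. The total is at most $(Q_0r+34g)mt+t+O(1)\le\alpha t\le Q$.

\emph{Closed form.} Fix $H$ and a finite $D$. For large $t$ we have $\Lambda=D$, so $\nu$ and $s_0,\dots,s_{\nu-1}$ are constants. The order of the ULAs does not depend on $t$. Before filling and padding, their spacings and sizes are affine in $t$, and each spacing between two of them is a polynomial $G=\gamma_2t^2+\gamma_1t+\gamma_0$ with integer coefficients. We have
\begin{equation*}
\frac GM=\gamma_2\,\frac{t-1}N+\frac{\gamma_2+\gamma_1}N+\frac{\gamma_0}{Nt},
\end{equation*}
and $(t-1)/N$ is an integer. For large $t$, the number $a=\lceil G/M\rceil-1$ therefore equals $\gamma_2(t-1)/N$ plus a constant. Then $\rho=G-aM$ is affine in $t$ with integer coefficients. Since $t$ is odd, the parity of $M+\rho$ is constant. Thus all values and lengths in~\eqref{fill} are affine in $t=M/N$. Finally, padding adds $Q$ minus an affine function of $t$ to one length.
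\end{IEEEproof}

\subsection{Achievable uDOF}\label{udofsec}
\begin{proposition}\label{consecutive}
The DCA of the AO-MISC array contains $[0,(\ell+7)mW)$. The hole-free version is indeed hole-free.
\end{proposition}

The proof is given in Appendix~\ref{appA}. In particular, $\mathrm{uDOF}\ge2\ell mW$. Substituting $W=gq^2t^2$ and $Q=\alpha t+O(1)$ yields
\begin{equation}\label{udof}
\frac{\mathrm{uDOF}}{Q^2}\ \ge\ \frac{2\ell}{Q_0^2}\cdot\frac g{r^2}\cdot\Big(1+\frac{35g}{Q_0r}\Big)^{-2}\cdot\frac{q^2}m-o(1).
\end{equation}
Let $u=\limsup_{Q\to\infty}U(Q)/Q^2$. Nested arrays and a count of pairs show that $1/2\le u\le1$. We choose the fixed data in the following order.
\begin{enumerate}
\item Take $r$ large, so that $g/r^2$ is close to $1$.
\item Take a seed with $2\ell/Q_0^2$ close to $u$ and with $Q_0$ so large that $35g/(Q_0r)$ is close to $0$. Such seeds exist by the definition of $u$.
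\item Take $q$ large, so that~\eqref{qlarge} holds and $q^2/m$ is close to $1$.
\end{enumerate}
The product in~\eqref{udof} can thus be made larger than $(1-\varepsilon/2)u$. Since $U(Q)\le(1+\varepsilon/2)uQ^2$ for large $Q$, we obtain
\begin{equation}\label{optimal}
\mathrm{uDOF}\ge(1-\varepsilon)U(Q)
\end{equation}
for all large $Q$. The same argument with hole-free seeds gives~\eqref{optimal} with $U_{\rm hf}$ in place of $U$. The choices of $\mathbb A$, $r$ and $q$ depend only on $\varepsilon$.

\subsection{Weight Function}
Consider the general version, in which $R_0$ does not occur. By Proposition~\ref{runs}, every spacing other than the isolated ones exceeds $D_0$. No two isolated spacings are adjacent, and $L>D_0$. Hence
\begin{equation}\label{weights}
w(1)=w(2)=\dots=w(D_0)=1 .
\end{equation}
Each of the $2L$ endpoints of the isolated spacings is at distance at least $t$ from every sensor except its partner. The pairs involving these endpoints contribute at most $\zeta+2LQ/t^2$ to $\Gamma$. Delete these sensors, and apply Lemma~\ref{gaps} and~\eqref{ladderbounds} to the remaining array. This gives
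\begin{equation}\label{gamma1}
\Gamma\le\zeta+\frac{2LQ}{t^2}+\zeta\Big(\frac H{20}+\frac Q{t^2}\Big)=\zeta\Big(1+\frac H{20}\Big)+o(1)\le H\qquad(H\ge2).
\end{equation}

In the hole-free version $s_1=1024$. The run $R_0$ occurs once and has $2048$ entries, while $R_1,\dots,R_{\nu-1}$ occur twice. Lemma~\ref{gaps}, applied to the whole array, gives
\begin{equation}\label{gamma2}
\Gamma\le\zeta\Big(\zeta+2048+\frac H{10}+\frac Q{t^2}\Big)\le H\qquad(H\ge5000).
\end{equation}

\subsection{Proofs of the Theorems}
Choose $\mathbb A$, $r$ and $q$ as in Section~\ref{udofsec}. For Theorem~\ref{main}, use the general version with $D_0=D$ and $H=2$, and the hole-free version with $H=5000$. Both are MISC families by Proposition~\ref{runs}, and~\eqref{optimal}, \eqref{weights} and~\eqref{gamma2} give the stated properties.

For Theorem~\ref{trade}(b), take $D_0=1$. All fixed data then depend only on $\varepsilon$, and the estimates are uniform in $D$ and $H$. The claim follows from Proposition~\ref{runs}, \eqref{optimal}, \eqref{gamma1} and~\eqref{gamma2}. Theorem~\ref{trade}(a) is proved in Appendix~\ref{appB}. \hfill$\blacksquare$

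\section{Comparisons and an Example}
\subsection{uDOF and Coupling Leakage}
Fix $a_1\ne0$ and a finite band $D\ge2$. The IMISC array has $\mathrm{uDOF}\sim2Q^2/3$ and $w(2)\sim Q/3$~\cite{IMISC}. By~\eqref{leak}, its leakage stays bounded away from zero. By Theorem~\ref{main} and~\eqref{known}, there is a MISC family with
\begin{equation}
\mathrm{uDOF}>0.757\,Q^2,\qquad E<\frac{\pi|a_1|}{\sqrt{3Q}}
\end{equation}
for all large $Q$. Any improvement of the lower bound in~\eqref{known} passes automatically to MISC families.

Now let $D=\infty$. Any array with $J(\mathbb L)\ge1$ has $\Gamma\ge1$, so the best possible order of $E$ is $Q^{-1/2}$. By Theorem~\ref{trade}, reaching this order with near-optimal uDOF takes exactly $\log_2\log Q+O(1)$ runs. If only a fixed, sufficiently large number $k$ of runs is allowed, the same theorem shows that the least $\Gamma$ of a near-optimal array is $Q^{\Theta(2^{-k})}$, with implied constants depending on $\varepsilon$.

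\subsection{An Example with 108 ULAs}
If ULAs may interleave, as in the prototype coprime array, a short formula already exceeds $2Q^2/3$. Take $r=27$, so that $g=651$. Let $p$ be large and coprime to $27!$, put $W=gp^2$, and consider the union of the $108$ ULAs
\begin{equation}
aW+\mathbb P_i,\qquad a\in\{0,1,4,6\},\quad 1\le i\le27 .
\end{equation}
By Lemma~\ref{cover} below, every $z\in[0,6W-O(p)]$ lies in $eW+\mathbb P_i-\mathbb P_j$ for some $i,j$ and some $e\in[-1,6]$. Each such $e$ is a difference of $\{0,1,4,6\}$. Since $Q\le108p+O(1)$, we obtain
\begin{equation}
\frac{\mathrm{uDOF}}{Q^2}\ge\frac{12\cdot651}{108^2}-o(1)>0.6697
\end{equation}
for large $p$. The concatenated arrays of Section~\ref{construction} use many more ULAs. In both cases, the values of $Q$ required by our estimates are far beyond practical sizes, so we report no simulations.

\section{Conclusion}
The leading term $2Q^2/3$ is not a limit of closed-form design. An IES set with a fixed number of runs, determined by the maximum IES and the number of sensors, can come arbitrarily close to the best uDOF of all linear arrays while having minimum leakage in any fixed band. When the band grows, the number of runs must grow as its iterated logarithm, and this many runs suffice. We have not determined the smallest number of runs that exceeds $2Q^2/3$ in the leading term, nor closed the factor of two in Theorem~\ref{trade} for hole-free arrays.

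\appendices
\section{Consecutive Part in the DCA of AO-MISC}\label{appA}
We begin with the covering property of the prototypes. Modulo $p^2$, progressions with steps $p+iK$ behave like lines of different slopes in a finite plane: the differences between any two of them fill the plane.

\begin{lemma}\label{cover}
Let $p$ be coprime to $K=r!$ and large in terms of $r$. Every integer is congruent modulo $W=gp^2$ to an element of $\mathbb P_i-\mathbb P_j$ for some $i\ne j$.
\end{lemma}
\begin{IEEEproof}
Given an integer $z$, choose $i\ne j$ with $z\equiv c_i-c_j\pmod g$. By~\eqref{proto}, it suffices to show that
\begin{equation*}
\varphi(x,y)=(p+iK)x-(p+jK)y
\end{equation*}
takes every value modulo $p^2$ on $[0,p+2Kr^2]^2$.

A prime dividing both $p+iK$ and $p+jK$ divides $(i-j)K$. It then divides $K$, and hence $p$, which is impossible. So $\varphi$ maps $\mathbb Z^2$ onto $\mathbb Z$.

The numbers $\lambda=iK/(i-j)$ and $\mu=jK/(j-i)$ are integers of modulus at most $Kr$. Put
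\begin{equation*}
\mathbf e_1=(p+j\lambda,\ i\lambda),\qquad \mathbf e_2=(j\mu,\ p+i\mu).
\end{equation*}
Direct expansion gives $\varphi(\mathbf e_1)=p^2$ and $\varphi(\mathbf e_2)=-p^2$. For large $p$, these vectors are linearly independent. The parallelogram they span has width and height at most $p+2Kr^2$, so a translate of it lies in the real square $0\le x,y\le p+2Kr^2$. Every point of $\mathbb Z^2$ can be moved into this translate by an integer combination of $\mathbf e_1$ and $\mathbf e_2$. This does not change $\varphi$ modulo $p^2$.
\end{IEEEproof}

We now prove Proposition~\ref{consecutive}. Inserting or appending sensors destroys no lag, so we may ignore filling, and also padding in the general version. There are three ranges of lags.

\subsection{The Range $[2mW,(\ell+7)mW)$}
Let $z$ lie in cell $d$, where $2m\le d<(\ell+7)m$.

Suppose first that $d\notin\mathbb X$. By Lemma~\ref{cover}, $z=eW+\xi-\eta$ with $e\in\mathbb Z$, $\xi\in\mathbb P_i$ and $\eta\in\mathbb P_j$. Since $|\xi-\eta|\le3W/2$, we have $|e-d|\le2$. Thus $e-2(i-j)\in[d-2r,d+2r]$, and so $e-2(i-j)=b-b'$ for some $b,b'\in\mathbb B$. Then
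\begin{equation*}
z=\big((b+2i)W+\xi\big)-\big((b'+2j)W+\eta\big)
\end{equation*}
is a lag of the main layer~\eqref{mainlayer}.

Suppose next that $d\in\mathbb X$, and write $x_d=y_j+d$. Since $\gcd(t+1,h)=1$, the fine ULA in cell $y_j$ is a complete residue system modulo $h$. Choose a sensor $\eta$ in it such that $h$ divides $\eta+z$. The point $\eta+z$ lies in cell $x_d$ or cell $x_d+1$, so it is a coarse sensor. Hence $z$ is a lag.

\subsection{The Range $[1,2mW]$}
For $0\le i<\nu$, let
\begin{equation*}
\mathbb G_i=\{xs_i+ys_{i+1}:\ 0\le x\le n_i,\ 0\le y\le n_{i+1}\}.
\end{equation*}
We claim that
\begin{equation}\label{frob}
\mathbb G_i\supset[s_is_{i+1},\ n_{i+1}s_{i+1}],\qquad \mathbb G_0\supset[0,\ n_1s_1].
\end{equation}
Given $z$ in the stated interval, use coprimality to choose $x\in[0,s_{i+1})$ with $xs_i\equiv z\pmod{s_{i+1}}$. Then $xs_i\le z$, and $y=(z-xs_i)/s_{i+1}$ lies in $[0,n_{i+1}]$. This proves~\eqref{frob}.

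In the near-end block, $R_i$ and $R_{i+1}$ share a sensor for $1\le i<\nu$, so all elements of $\mathbb G_i$ are lags. For $i\le\nu-2$ we have $n_{i+1}s_{i+1}=2s_{i+1}s_{i+2}$, so each interval in~\eqref{frob} reaches the start of the next. Together they cover $[s_1s_2,n_\nu h]=[L,2mW]$. The isolated spacings give $[1,L]$. This proves the first assertion of Proposition~\ref{consecutive}.

\subsection{The Far End of the Hole-Free Version}
The following argument holds for every $n_\nu\ge5mgt$ in $\mathbb V$, and hence also after padding. Let $b_i$ be the position at which $R_i$ starts in $\mathbb U$ or $\mathbb V$. Then $b_0=b_1=0$ and $b_{i+2}=b_i+n_is_i$. One of $R_i,R_{i+1}$ belongs to $\mathbb U$ and the other to $\mathbb V$, so
\begin{equation*}
\mathbb U+\mathbb V\supset b_i+b_{i+1}+\mathbb G_i,\qquad 0\le i<\nu .
\end{equation*}
By~\eqref{frob}, this gives $\nu$ intervals in $\mathbb U+\mathbb V$, the first of which starts at $0$. For $i\le\nu-2$, the right endpoint of interval $i$ minus the left endpoint of interval $i+1$ is
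\begin{equation*}
b_i+n_{i+1}s_{i+1}-b_{i+2}-s_{i+1}s_{i+2}=s_{i+1}(s_{i+2}-2s_i)\ge0 .
\end{equation*}
The last interval ends at $b_{\nu-1}+b_\nu+n_\nu h\ge\max\mathbb V$. Hence $\mathbb U+\mathbb V\supset[0,\max\mathbb V]$.

By~\eqref{ends}, the lags between the two end blocks form the set $\omega+5mW-(\mathbb U+\mathbb V)$. This set contains $[(\ell+7)mW,\ \omega+5mW]$. The aperture is $\omega+5mW$, so the array is hole-free. \hfill$\blacksquare$

\section{Lower Bound on the Number of Runs}\label{appB}
We prove Theorem~\ref{trade}(a). Let the IES set be~\eqref{form}, and put $\Delta=\min(D,Q)$. Since $\mathrm{uDOF}>2Q$, every integer in $[1,\Delta]$ is a lag. The idea is that a run of value $v$ helps to cover $[1,y^2]$ only when $y$ is roughly between $v$ and $Hv^2$.

Let $y$ be a positive integer with $y^2\le\Delta$. Represent each lag in $[1,y^2]$ as the sum of a block of consecutive spacings. If the block lies inside one run, slide it to the start of that run. The first and last entries of every block are now among the first or last $\lfloor y^2/v_\rho\rfloor$ entries of their respective runs $\rho$. The number of such entries is at most $\sum_\rho\min(n_\rho,2y^2/v_\rho)$. A block is determined by its first and last entries, so this number is at least $y$. Therefore
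\begin{equation}\label{need}
\sum_{\rho=1}^kf_\rho(y)\ge1,\qquad\text{where }\ f_\rho(y)=\min\Big(1,\ \frac{n_\rho}y,\ \frac{2y}{v_\rho}\Big).
\end{equation}
Also, $\Gamma\le H$ implies $n_\rho\le w(v_\rho)\le Hv_\rho^2$ whenever $v_\rho\le D$.

Put $\hat H=\lceil H\rceil\le H^2$, and define
\begin{equation*}
T_1=1,\qquad y_j=2^j\hat HT_j^2,\qquad T_{j+1}=2^{j+3}y_j .
\end{equation*}
Let $I\ge0$ be the number of indices $j$ with $y_j^2\le\Delta$. Consider a run $\rho$, and choose $i$ with $T_i\le v_\rho<T_{i+1}$.

For $i<j\le I$ we have $v_\rho<T_j\le D$, so $f_\rho(y_j)\le\hat HT_j^2/y_j=2^{-j}$. These terms add up to at most $2^{-i}$. The terms with $j<i$, if there are any, add up to at most $\sum_{j<i}2y_j/T_i\le4y_{i-1}/T_i=2^{-i}$. Hence
\begin{equation*}
\sum_{j=1}^I(1-2^{1-j})f_\rho(y_j)\le(1-2^{1-i})+2^{-i}+2^{-i}=1 .
\end{equation*}
Summing over the runs and using~\eqref{need}, we get $k\ge\sum_{j=1}^I(1-2^{1-j})\ge I-2$.

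Finally, the numbers $z_j=2^{3j+10}\hat Hy_j$ satisfy $z_{j+1}=z_j^2$ and $z_1=2^{14}\hat H^2\le H^{18}$. By the definition of $I$,
\begin{equation*}
\Delta<y_{I+1}^2\le z_{I+1}^2\le H^{36\cdot2^I}\le H^{144\cdot2^k}.
\end{equation*}
Thus $2^\kappa=1+\log\Delta/\log H<2^{k+8}$, which gives $k>\kappa-8$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{NESTED} P. Pal and P. P. Vaidyanathan, ``Nested arrays: A novel approach to array processing with enhanced degrees of freedom,'' \emph{IEEE Trans. Signal Process.}, vol. 58, no. 8, pp. 4167--4181, 2010.
\bibitem{COPRIME} P. P. Vaidyanathan and P. Pal, ``Sparse sensing with co-prime samplers and arrays,'' \emph{IEEE Trans. Signal Process.}, vol. 59, no. 2, pp. 573--586, 2011.
\bibitem{UF} W. Shi, S. A. Vorobyov, and Y. Li, ``ULA fitting for sparse array design,'' arXiv:2102.02987.
\bibitem{MISC} Z. Zheng, W.-Q. Wang, Y. Kong, and Y. D. Zhang, ``MISC array: A new sparse array design achieving increased degrees of freedom and reduced mutual coupling effect,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 7, pp. 1728--1741, 2019.
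\bibitem{IMISC} W. Shi, Y. Li, and R. C. de Lamare, ``Study of novel sparse array design based on the maximum inter-element spacing criterion,'' arXiv:2208.09574.
\bibitem{Wichmann} B. Wichmann, ``A note on restricted difference bases,'' \emph{J. London Math. Soc.}, vol. 38, pp. 465--466, 1963.
\bibitem{EMISC} X. Sheng, D. Lu, Y. Li, and R. C. de Lamare, ``Study of enhanced MISC-based sparse arrays with high uDOFs and low mutual coupling,'' arXiv:2309.09044.
\bibitem{Linebarger} D. A. Linebarger, I. H. Sudborough, and I. G. Tollis, ``Difference bases and sparse sensor arrays,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 2, pp. 716--721, 1993.
\bibitem{Zhang} S. Zhang, Z. Zhou, G. Cui, X. Tang, and P. Fan, ``Enhanced low-redundancy restricted array for direction of arrival estimation,'' arXiv:2208.05263.
\bibitem{RR} L. R\'edei and A. R\'enyi, ``On the representation of the numbers $1,2,\dots,N$ by means of differences,'' \emph{Mat. Sbornik}, vol. 24(66), pp. 385--389, 1949.
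\bibitem{Leech} J. Leech, ``On the representation of $1,2,\dots,n$ by differences,'' \emph{J. London Math. Soc.}, vol. 31, pp. 160--169, 1956.
\bibitem{Golay} M. J. E. Golay, ``Notes on the representation of $1,2,\dots,N$ by differences,'' \emph{J. London Math. Soc. (2)}, vol. 4, pp. 729--734, 1972.
\bibitem{AE} B. Georgiev, J. G\'omez-Serrano, T. Tao, and A. Z. Wagner, ``Mathematical exploration and discovery at scale,'' arXiv:2511.02864.
\bibitem{Singer} J. Singer, ``A theorem in finite projective geometry and some applications to number theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 43, pp. 377--385, 1938.
\bibitem{Mrose} A. Mrose, ``Untere Schranken f\"ur die Reichweiten von Extremalbasen fester Ordnung,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 48, pp. 118--124, 1979.
\bibitem{Kohonen} J. Kohonen, ``An improved lower bound for finite additive 2-bases,'' arXiv:1606.04770.
\bibitem{LLL} S. Li, Y. Li, and G. Luo, ``Asymptotically optimal difference bases in finite abelian groups,'' arXiv:2612.50646.
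\bibitem{BT} A. Bernshteyn and M. Tait, ``Improved lower bound for difference bases,'' arXiv:1901.09411.
\end{thebibliography}

\end{document}
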